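# Keep the Tolls, Forget the Cars: A Simpler PTAS for Limited Supply Highway

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Limited Supply Highway* problem asks for tolls on the edges of a capacitated path, together with a set of drivers to admit. Each driver needs one unit of capacity along a subpath and has a budget. The admitted drivers must fit within the capacities and be able to pay, and their total payment is to be maximized. Grandoni and Wiese [ESA'19] gave a deterministic PTAS for this problem.

We give a shorter proof of their theorem with a simpler algorithm. Our dynamic program stores only prices. It concatenates price vectors found for shorter subpaths, evaluates each concatenation exactly, and keeps the best one. Its analysis is one inequality summed over the nodes of a tree. The only external result we use is that linear programs with interval matrices have integral optima that can be found in polynomial time.

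**Keywords and phrases** approximation schemes, pricing, highway problem, dynamic programming

## 1 Introduction

An instance of *Limited Supply Highway* (Ls-Highway) consists of a path $G$ with $n$ edges, an integer capacity $u_e\ge 0$ for every edge $e$, and $m$ drivers. Driver $i$ comes with a subpath $P_i$ and a budget $B_i\in\mathbb N^+$. A solution $(S,p)$ assigns a real price $p_e\ge0$ to every edge and selects a set $S$ of drivers. At most $u_e$ selected drivers may use edge $e$, and every $i\in S$ must satisfy $p(P_i):=\sum_{e\in P_i}p_e\le B_i$. The objective is to maximize the profit $\sum_{i\in S}p(P_i)$. We write $\mathrm{opt}$ for its maximum.

Without capacities this is the *Highway* problem [9], which is already strongly NP-hard [4]. After logarithmic and sublogarithmic approximations [2, 6], Grandoni and Rothvoß [7] found a PTAS for Highway. Grandoni and Wiese [8] extended it to Ls-Highway, and theirs is the only earlier proof of this result that we know.

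### 1.1 Our Results and Technique

We reprove the main theorem of [8] (see Section 2).

▶ **Theorem 1.** *For every fixed integer $k\ge20$, a deterministic polynomial-time algorithm computes a solution to Ls-Highway of profit at least $(1-18/k)\,\mathrm{opt}$. Hence Ls-Highway admits a deterministic PTAS.*

The proof in [8] takes from [7] a reduction to $0/1$ prices, a hierarchical decomposition of a padded path, and an approximate profit function. A recursive deletion procedure then thins out the optimum, so that its levels interact in a controlled way. The dynamic program divides the capacity among the levels and commits to the drivers of each level separately. One then has to show that these choices are jointly feasible, that they can imitate the thinned optimum, and that a final scaling of the prices repairs the violated budgets.

Our algorithm *never commits to a driver* before the end. Once prices are fixed, the best set of drivers can be computed exactly, so it suffices to remember prices. For each subpath $I$, total price $T$ and integer $r$, we keep one pricing of $I$. Among all concatenations of constantly many stored pricings with total $T$, we keep the one that earns the most when the capacities are lowered by $r$. The algorithm has no levels, no division of capacity and no approximate profits, and its output is feasible by definition.

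The analysis rests on one quantity. Given a hierarchical decomposition of $G$, the *error* of a driver is the total price of the parts that overlap her path without containing it or being contained in it. This quantity bounds how much her payment can change when the parts are repriced. It also bounds, up to a factor of 2, the cost of reserving capacity for her along those parts. For an arbitrary decomposition of bounded degree, we show that the algorithm loses at most three times the total error, provided that the budgets leave room for the errors (Lemma 6). Randomly shifted grids make most errors small (Lemma 3). No recursive thinning of the optimum is needed, since the right value of $r$ for $I$ is just the number of drivers of the reference solution that stick out of $I$.

Several ingredients come from earlier work. The random shift and scale in Lemma 3 are due to Grandoni and Rothvoß [7], and are related to Arora's dissection [1]. Grandoni and Wiese [8] introduced the residual capacities $\max\{0,u_e-r\}$. They also observed that freeing one unit of capacity along a subpath costs at most twice its price, and Lemma 5 is a version of this fact. We prove both lemmas in full. Our contribution is the dynamic program over pricings and its analysis. As in [8], the exponent of the running time is exponential in the inverse of the accuracy.

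### 1.2 Other Related Work

Friggstad and Mahboub [5] study limited supply pricing for customers who want at most two items. Their local search also scores a pricing by an exactly computed best set of customers. Cheung and Swamy [3] treat the *envy-free* variant, in which everyone who can afford the price has to be served. Like [8], we do not impose this condition. Grandoni and Wiese [8] also consider drivers with non-uniform demands, a generalization that we do not address.

### 1.3 Preliminaries

We discard the drivers that use an edge of capacity zero, and assume that some driver remains. Set
$$\epsilon:=1/k,\qquad K:=2k^k+1,\qquad M:=nmk^2 .$$
We change the unit of money so that the largest budget equals $mk^2$; budgets may now be rational. Any one driver can be served alone and charged her whole budget, so $\mathrm{opt}\ge mk^2$. Fix an optimal solution $(\mathrm{OPT},p^*)$ in which unused edges have price zero. No edge then costs more than $mk^2$, so $p^*(G)\le M$.

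We identify a subpath with its nonempty set of edges. Two subpaths *cross* if they share an edge and neither contains the other. For a set $A$ of drivers, $\mathrm{load}(A,e)$ is the number of drivers in $A$ that use $e$.

A *pricing* of a subpath $I$ assigns a nonnegative integer to each edge of $I$. For a pricing $q$ of $I$ and an integer $r\ge0$, let $\mathrm{val}(I,q,r)$ be the maximum of $\sum_{i\in A}q(P_i)$ over all sets $A$ of drivers such that

- $P_i\subseteq I$ and $q(P_i)\le B_i$ for all $i\in A$, and
- $\mathrm{load}(A,e)\le\max\{0,u_e-r\}$ for all $e\in I$.

▶ **Lemma 2.** *The value $\mathrm{val}(I,q,r)$, and a set attaining it, can be computed in polynomial time.*

**Proof.** Consider the linear relaxation with a variable in $[0,1]$ for each driver satisfying the first condition and a capacity constraint for each edge. The ones in each column of the capacity constraints are consecutive, so the matrix is totally unimodular. The right-hand sides are integers. Hence all vertices are integral, and an optimal vertex can be found in polynomial time [10, Chapter 19]. ◀

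## 2 A PTAS for Ls-Highway

Sections 2.1 and 2.2 construct a reference solution, which is used only in the analysis. Section 2.3 gives the algorithm and compares it with this solution.

### 2.1 Hierarchical decomposition

A *decomposition* is a rooted tree $\mathcal H$ whose nodes are subpaths. The root is $G$, the leaves are the single edges, and each internal node is partitioned by its children, of which it has between $2$ and $K$. Given $\mathcal H$ and a pricing $p$ of $G$, the *error* of a subpath $P$ is
$$\mathrm{err}(P):=\sum_{I\in\mathcal H:\ P\text{ crosses }I}p(I).$$

▶ **Lemma 3.** *For each pricing $p$ of $G$ with $p(G)>0$, there is a random decomposition such that each subpath $P$ with $p(P)>0$ satisfies $\mathrm{err}(P)\le3\epsilon\,p(P)$ with probability at least $1-3\epsilon$.*

**Proof.** Lay out $G$ on $[0,p(G))$, with each edge $e$ occupying a half-open interval of length $p_e$. Choose $s\in[0,p(G))$ and $t\in\{1,\dots,k\}$ uniformly and independently. For $\ell=0,1,2,\dots$ define
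$$w_\ell:=p(G)\,k^{-t-\ell k},\qquad Z_\ell:=s+w_\ell\mathbb Z .$$
The partition of *level* $\ell$ has two kinds of parts: the single edges that contain a point of the grid $Z_\ell$, and the maximal subpaths formed by the other edges, which we call *gaps*. A gap of level $\ell$ has price less than $w_\ell$.

Since $Z_\ell\subseteq Z_{\ell+1}$, each level refines the previous one. The path $G$ contains at most $k^k$ points of $Z_0$, and a gap of level $\ell$ contains at most $k^k$ points of $Z_{\ell+1}$. So each of them splits into at most $K$ parts. We stop at the first level with $w_\ell\le1$. Its gaps have price zero, and we bisect them arbitrarily down to single edges, which affects no error. Treating a subpath that occurs on several levels as one node, we obtain a decomposition.

Let $L:=p(P)$. There are two bad events.

1. *Some $w_\ell$ lies strictly between $L/k$ and $kL$.* At most two integers $j$ put $p(G)k^{-j}$ in this range, and such a spacing occurs only if $t\equiv j \pmod k$. The probability is therefore at most $2\epsilon$.
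2. *$P$ contains a point of a grid $Z_\ell$ with $w_\ell\ge kL$.* For fixed $t$ it suffices to consider the finest such grid, if there is one. As $s$ is uniform modulo $w_\ell$, the probability is at most $L/w_\ell\le\epsilon$.

Suppose that neither event occurs. On a level with $w_\ell\ge kL$, the subpath $P$ lies inside one gap and crosses nothing. Every other level has $w_\ell\le\epsilon L$. On such a level $P$ crosses at most two parts, and they are gaps because a single edge cannot be crossed. Thus $\mathrm{err}(P)\le2\epsilon L(1+k^{-k}+k^{-2k}+\cdots)\le3\epsilon L$. ◀

### 2.2 A Structured Solution

We lower and round the optimal prices, and keep the drivers whose error is small.

▶ **Lemma 4.** *There are a pricing $p$ of $G$, a set $S$ of drivers and a decomposition $\mathcal H$ such that*

*(a) $p(G)\le M$, and $\mathrm{load}(S,e)\le u_e$ for every edge $e$;*

*(b) $p(P_i)+\mathrm{err}(P_i)\le B_i$ for every $i\in S$;*

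*(c) $\sum_{i\in S}\big(p(P_i)-3\,\mathrm{err}(P_i)\big)\ge(1-18\epsilon)\,\mathrm{opt}$.*

**Proof.** Define $p$ by requiring $p(G')=\lfloor(1-4\epsilon)p^*(G')\rfloor$ for each prefix $G'$ of $G$. Then $p$ is a pricing, $p(G)\le M$, and $|p(P)-(1-4\epsilon)p^*(P)|<1$ for each subpath $P$.

Let $\mathrm{OPT}':=\{i\in\mathrm{OPT}:p^*(P_i)\ge k\}$. The other drivers of $\mathrm{OPT}$ pay at most $mk\le\epsilon\,\mathrm{opt}$ in total. For $i\in\mathrm{OPT}'$ we have $1\le\epsilon\,p^*(P_i)$, and so
$$0<(1-5\epsilon)\,p^*(P_i)\le p(P_i)\le(1-3\epsilon)B_i .$$
Take $\mathcal H$ from Lemma 3 and let $S:=\{i\in\mathrm{OPT}':\mathrm{err}(P_i)\le3\epsilon\,p(P_i)\}$. Then (a) holds since $S\subseteq\mathrm{OPT}$, and (b) holds since $(1+3\epsilon)(1-3\epsilon)\le1$.

By linearity of expectation, some outcome satisfies $\sum_{i\in S}p(P_i)\ge(1-3\epsilon)\sum_{i\in\mathrm{OPT}'}p(P_i)$. For this outcome the sum in (c) is at least
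$$(1-9\epsilon)(1-3\epsilon)(1-5\epsilon)(1-\epsilon)\,\mathrm{opt}\ \ge\ (1-18\epsilon)\,\mathrm{opt}.\qquad ◀$$

### 2.3 Dynamic program

The table has a cell $(I,T,r)$ for each subpath $I$, each $T\in\{0,\dots,M\}$ and each $r\in\{0,\dots,m\}$. The cell stores a pricing $Q(I,T,r)$ of $I$ with total price $T$.

> **Algorithm.** Fill the cells $(I,T,r)$ in order of increasing length of $I$.
>
> 1. If $I$ is a single edge, the only *candidate* gives it price $T$.
> 2. Otherwise, the *candidates* are all concatenations of $Q(I_1,T_1,r_1),\dots,Q(I_d,T_d,r_d)$, where $2\le d\le K$, the subpaths $I_1,\dots,I_d$ partition $I$, the totals satisfy $T_1+\dots+T_d=T$, and $r_1,\dots,r_d\in\{0,\dots,m\}$ are arbitrary.
> 3. Let $Q(I,T,r)$ be a candidate $q$ that maximizes $\mathrm{val}(I,q,r)$.
>
> Among the pricings $q=Q(G,T,0)$ for $0\le T\le M$, output one that maximizes $\mathrm{val}(G,q,0)$, together with a set of drivers attaining this value.

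The output is feasible by the definition of $\mathrm{val}$. There are at most $n^2(M+1)(m+1)$ cells, each with at most $K\big(n(M+1)(m+1)\big)^K$ candidates. By Lemma 2 the running time is polynomial for fixed $k$.

To bound the profit, we first show that a small overload is cheap to remove.

▶ **Lemma 5.** *Let $A$ be a set of drivers whose paths lie in a subpath $I$. Suppose that $\mathrm{load}(A,e)\le c_e+f$ for all $e\in I$, where $f$ and all $c_e$ are nonnegative integers. Then there is a set $R\subseteq A$ with $\mathrm{load}(A\setminus R,e)\le c_e$ and $\mathrm{load}(R,e)\le2f$ for all $e\in I$.*

**Proof.** Let $A\setminus R$ be an inclusion-maximal subset of $A$ that respects the capacities $c_e$. Call an edge $e$ *full* if $\mathrm{load}(A\setminus R,e)=c_e$. Each driver of $R$ uses a full edge by maximality, and each full edge is used by at most $f$ drivers of $R$. Now fix any edge $e$. A driver of $R$ that uses $e$ must use the nearest full edge at or to the left of $e$, or the nearest one at or to the right of $e$. There are at most $2f$ such drivers. ◀

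▶ **Lemma 6.** *If $p$, $S$ and $\mathcal H$ satisfy conditions (a) and (b) of Lemma 4, then the algorithm obtains a profit of at least $\sum_{i\in S}\big(p(P_i)-3\,\mathrm{err}(P_i)\big)$.*

**Proof.** For each node $I\in\mathcal H$ we use the following notation.

- $S_I$ is the set of drivers $i\in S$ for which $I$ is the smallest node containing $P_i$. These sets partition $S$.
- $O_I$ is the set of drivers of $S$ that *stick out* of $I$, meaning that they use an edge of $I$ and an edge outside $I$. Let $r_I:=|O_I|$.
- $f_I$ is the number of drivers of $S$ whose paths cross $I$. They all belong to $O_I$, and the other $r_I-f_I$ drivers of $O_I$ use every edge of $I$.
- $q_I:=Q(I,p(I),r_I)$ and $V_I:=\mathrm{val}(I,q_I,r_I)$. Let $A_I$ be a set of drivers attaining $V_I$.

We claim that every node $I$ satisfies
$$V_I\ \ge\ \sum_{J\text{ child of }I}V_J\ +\ \sum_{i\in S_I}\big(p(P_i)-\mathrm{err}(P_i)\big)\ -\ 2f_I\,p(I).\tag{1}$$
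Let $q$ be the concatenation of the pricings $q_J$ of the children $J$ of $I$. If $I$ is a leaf, let $q$ be the restriction of $p$ to $I$. In both cases $q$ is a candidate for the cell $(I,p(I),r_I)$, so $V_I\ge\mathrm{val}(I,q,r_I)$. We bound this value using the disjoint union
$$A:=S_I\ \cup\bigcup_{J\text{ child of }I}A_J .$$

*Budgets.* Under $q$, the drivers of $A_J$ can afford their paths and pay $V_J$ in total. Consider $i\in S_I$. No child contains $P_i$, so each child $J$ that meets $P_i$ either lies inside $P_i$ or crosses it. Since $q(J)=p(J)$, the contributions of $J$ to $q(P_i)$ and $p(P_i)$ are equal in the first case and differ by at most $p(J)$ in the second. Hence $|q(P_i)-p(P_i)|\le\mathrm{err}(P_i)$, which also holds trivially at a leaf. By (b), all drivers of $A$ can afford their paths. Their total payment is at least the sum of the first two terms on the right of (1).

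*Capacities.* The set $A\cup O_I$ respects the capacity of each edge $e\in I$. At a leaf this holds because $A\cup O_I\subseteq S$. Otherwise, let $J$ be the child containing $e$. The drivers of $S_I\cup O_I$ that use $e$ belong to $S$ and stick out of $J$, so there are at most $\min\{u_e,r_J\}$ of them. The set $A_J$ adds at most $\max\{0,u_e-r_J\}$ drivers, and these two bounds sum to $u_e$.

The sets $A$ and $O_I$ are disjoint, and $r_I-f_I$ drivers of $O_I$ use all of $I$. Therefore
$$\mathrm{load}(A,e)\ \le\ u_e-r_I+f_I\qquad\text{for all }e\in I .$$
Apply Lemma 5 with $c_e=\max\{0,u_e-r_I\}$ and $f=f_I$. The set $A\setminus R$ satisfies both conditions in the definition of $\mathrm{val}(I,q,r_I)$. The removed drivers pay $\sum_{e\in I}q_e\,\mathrm{load}(R,e)\le2f_I\,p(I)$ in total. This proves (1).

Now add up (1) over all nodes. Every $V_I$ with $I\ne G$ cancels, and $\sum_{I}f_I\,p(I)=\sum_{i\in S}\mathrm{err}(P_i)$ by the definition of the error. We obtain
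$$V_G\ \ge\ \sum_{i\in S}\big(p(P_i)-3\,\mathrm{err}(P_i)\big).$$
No driver sticks out of $G$, so $r_G=0$ and the algorithm earns at least $V_G$. ◀

By Lemmas 4 and 6, the output has profit at least $(1-18/k)\,\mathrm{opt}$. The algorithm is deterministic, as randomness was used only to show that $\mathcal H$ exists. This proves Theorem 1.
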